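# Learning-based event-triggered MPC with Gaussian processes from safe local data: the optimal margin in the small-noise limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Event-triggered model predictive control (MPC) with a Gaussian process (GP) model is known to reach a terminal set in finite time if the model uncertainty is already small. We prove that a safe learning procedure makes it small, and we determine the best margin that safe learning can guarantee. The dynamics lie in a ball of a squared exponential kernel space, the noise is arbitrary but bounded by $\sigma$, and the task has a fixed horizon $H$ and can be reset. A plan is an initial state together with an input sequence. We assume that a copy of the plan set, shrunk by a factor $r$ about one plan, is known to be safe. For every $\eta>0$ and all sufficiently small $\sigma$, polylogarithmically many safe iterations make the optimal control problem feasible for every plan whose noise-free trajectory clears the constraints by
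$$\epsilon=\sigma\exp\Big(\big(2\operatorname{arccosh}(2/r-1)+\eta\big)\frac{\ell}{\log^{(H)}\ell}\Big),\qquad \ell=\log\frac1\sigma ,$$
where $\log^{(H)}$ is the $H$-fold logarithm. The closed loop is then recursively feasible, reaches the terminal set in $H$ steps, and needs only one optimization. No contraction, controllability or connectivity is assumed. Conversely, for every $H$ and $r$, there are systems with $2H+1$ states on which no safe deterministic algorithm achieves a constant below $2\operatorname{arccosh}(2/r-1)$.

## Introduction

Model predictive control handles constraints by repeatedly solving an optimal control problem (OCP). Its event-triggered form saves computation by solving the OCP only when the state departs from its prediction. If the dynamics are unknown, the predictions can come from GP regression, which has deterministic error bounds when the noise is bounded and the dynamics lie in a reproducing kernel Hilbert space (RKHS) [2]–[4].

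Onoue, Hashimoto and Wachi [1] combine these tools under a terminal constraint. Their Theorems 1 and 2 give recursive feasibility and entry into the terminal set within $2H-1$ steps, where $H$ is the initial horizon. They require the RKHS norm bounds to lie below a threshold fixed by the kernels, and the error bound to be small at every state of $\mathbb R^{n_x}$. The second requirement cannot be met by shrinking the variance: for every finite dataset, the posterior variance returns to its prior value far from the data. Their analysis also leaves open how many learning iterations are needed, whether these iterations complete the task, and which initial states eventually become feasible.

We answer these questions for small noise, under the same kernel assumption and with a known safe family of experiments. The main observation is that a trajectory depends analytically on its initial state and inputs. Small uncertainty along a narrow family of safe trajectories therefore spreads to all trajectories, even if the safe ones fill no open subset of the state space.

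The contributions are the following. Throughout, the horizon is fixed and $\sigma\to0$.

1. We derive the smallness of the uncertainty instead of assuming it (Theorem 2). Learning starts without data, and every iteration completes the task. Afterwards every plan with margin $\epsilon=\sigma^{1-o(1)}$ is feasible, and the terminal set is reached in $H$ steps. The norm bound may be arbitrarily large. For the terminal constraint of [1], the same model gives $H+1$ steps in place of $2H-1$, provided that the gap around the terminal set is at least $\epsilon$ (Corollary 1).
2. We show that this margin is optimal in the worst case over problem instances, including the iterated logarithm and the leading constant (Theorem 3). For $n_x\ge3$, the number of iterations is worst-case optimal up to a factor $O(\log^{(H)}\ell)$ (Theorem 4). Both lower bounds concern deterministic algorithms.

*Related works:* The closest finite-time guarantee is that of Prajapat, Köhler, Zeilinger and Krause [5]. It allows general kernels, needs no resets, and has a tolerance proportional to the noise bound. It holds with high probability for sub-Gaussian noise, assumes controllability inside a safe set, and covers the safe policies that are path-connected to the certified ones. We need resets, the squared exponential kernel and small noise. In return, we allow arbitrary bounded noise and remove the controllability and connectivity conditions. Theorem 3 shows that a tolerance proportional to the noise is then impossible. Disconnected safe regions have previously been reached with backup policies [6] or with data from related tasks [7]. Limits of safe learning in other models are studied in [8], [9].

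Analyticity is used in [10] to identify finitely parametrized systems under stochastic excitation. Extrapolating a single analytic function through polynomial approximation is classical, and optimal rates are given in [11], [12]. We use that method. What is new here is its application along compositions of the unknown dynamics, and a construction showing that the resulting loss is unavoidable. Analyticity is a strong modeling assumption; see [13] for a critical discussion of this kernel.

Our tube follows the robust MPC construction of [14], and we claim no novelty for Theorem 1 by itself. Selecting data by a variance trigger follows [15]. The determinant argument that counts these data follows [16], [17].

*Notation:* We write $\|\cdot\|$ for the maximum norm, $\mathcal B(x;\rho)$ for its closed ball, and $\|\cdot\|_2$ for the Euclidean norm. The $j$-fold iterates of $\log$ and $\exp$ are $\log^{(j)}$ and $\exp^{(j)}$, with $j=0$ meaning the identity. For a polynomial $q$, $|q|_1$ is the sum of the absolute values of its coefficients. We set
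$$\ell=\log\frac1\sigma,\qquad \Phi_j=\frac{\ell}{\log^{(j)}\ell},\qquad G(r)=\operatorname{arccosh}\Big(\frac2r-1\Big).$$
Asymptotic notation refers to $\sigma\to0$. Constants may depend on the fixed problem data, including $H$ and $r$, and on $\eta$. They never depend on the unknown dynamics or on the noise sequence.

## I. Preliminaries

This section recalls GP regression and collects the facts about the kernel that we use.

### A. Gaussian process regression

The squared exponential (SE) kernel on $\mathbb R^d$ is
$$\mathsf k(z,z')=\alpha^2\exp\big(-\tfrac12(z-z')^\top\Lambda^{-1}(z-z')\big),$$
where $\alpha>0$ and $\Lambda$ is positive diagonal. Given inputs $z_1,\dots,z_N$ and outputs $Y\in\mathbb R^N$, let $K$ be the kernel matrix and $\mathsf k_N(z)=[\mathsf k(z,z_n)]_{n=1}^N$. The posterior mean and variance are
$$\mu(z)=\mathsf k_N(z)^\top(K+\sigma^2I)^{-1}Y,\qquad s^2(z)=\alpha^2-\mathsf k_N(z)^\top(K+\sigma^2I)^{-1}\mathsf k_N(z).\tag{1}$$
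For $N=0$ we have $\mu=0$ and $s=\alpha$.

### B. The SE kernel and polynomials

Let $E(z)=\exp(-\frac12z^\top\Lambda^{-1}z)$. The functions
$$e_\nu(z)=\alpha(\Lambda^{-1/2}z)^\nu E(z)/\sqrt{\nu!},$$
indexed by multi-indices $\nu$, form an orthonormal basis of the RKHS [18]. We denote its norm by $\|\cdot\|_{\mathsf k}$.

**(P1)** We have $|h(z)|\le\alpha\|h\|_{\mathsf k}$ and $\|\mathsf k(\cdot,z)-\mathsf k(\cdot,z')\|_{\mathsf k}\le\alpha\sqrt{\operatorname{tr}\Lambda^{-1}}\,\|z-z'\|$. The second bound follows from $2-2e^{-t/2}\le t$.

**(P2)** Every $h$ in the RKHS extends to an entire function with $|h(\zeta)|\le\alpha\|h\|_{\mathsf k}\exp(\operatorname{tr}(\Lambda^{-1})\|\zeta\|^2)$. This follows from $\sum_\nu|e_\nu(\zeta)|^2=\alpha^2\exp(2\|\Lambda^{-1/2}\operatorname{Im}\zeta\|_2^2)$.

**(P3)** On a fixed compact set, $\sum_{|\nu|>m}e_\nu(z)^2\le\sigma^2/4$ for $m=\lceil3\Phi_1\rceil$ and small $\sigma$. Indeed, with $t=z^\top\Lambda^{-1}z$, the sum is $\alpha^2e^{-t}\sum_{j>m}t^j/j!\le\alpha^2t^{m+1}/(m+1)!$.

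**(P4)** If $\alpha=1$, $\Lambda=I$ and $q$ has total degree at most $m$, then $\|qE\|_{\mathsf k}\le\sqrt{m!}\,|q|_1$.

We also need two facts about real polynomials. Let $T_n$ be the Chebyshev polynomial of degree $n$.

**(P5)** If $q$ is univariate of degree at most $n$, then $|q(1)|\le T_n(2/r-1)\max_{[0,r]}|q|$ for $0<r<1$ [19]. Moreover, $T_n(2/r-1)=\cosh(nG(r))$.

**(P6)** Fix a cube in $\mathbb R^d$ and its equispaced grid with $m+1\ge2$ points per side. If $q$ has total degree at most $m$, then $|q|_1\le C^m\max_{\rm grid}|q|$, where $C$ depends only on the cube.

To verify (P6), take an interval of length $\rho$ in $[-R,R]$. Its $i$-th Lagrange polynomial has $|\cdot|_1\le((1+R)m/\rho)^m/(i!(m-i)!)$. These bounds sum to at most $(2e(1+R)/\rho)^m$, and tensor products give the claim.

## II. Problem formulation

### A. System description

Consider the system
$$x(t+1)=f(x(t),u(t))+w(t),\qquad u(t)\in\mathcal U,\quad\|w(t)\|\le\sigma,\quad x(0)\in\mathcal X_{\rm init},\tag{2}$$
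where $\mathcal X_{\rm init}\subset\mathbb R^{n_x}$ and $\mathcal U\subset\mathbb R^{n_u}$ are compact and $0<\sigma<1$. The state is measured, and $f$ is unknown. Put $d=n_x+n_u$ and $z=(x,u)$.

**Assumption 1.** There are known SE kernels $\mathsf k_i$, with parameters $\alpha_i,\Lambda_i$, and a known $b>0$ such that $\|f_i\|_{\mathsf k_i}\le b$ for $i=1,\dots,n_x$. □

Let $\kappa=\max_i\alpha_i\sqrt{\operatorname{tr}\Lambda_i^{-1}}$. By (P1), $f$ is bounded and $\kappa b$-Lipschitz. Hence all state-input pairs of (2) lie in a compact set $\mathcal Z$ that is independent of $f$ and $\sigma$.

Let $\mathcal X_f\subseteq\mathcal X\subseteq\mathbb R^{n_x}$ be closed sets, the terminal set and the state constraint set. They may be nonconvex or disconnected. The OCP of [1] has $\mathcal X=\mathbb R^{n_x}$. Write $\mathcal C_t=\mathcal X$ for $1\le t<H$ and $\mathcal C_H=\mathcal X_f$.

As in [1], the task is iterative. In each iteration the controller selects $x(0)\in\mathcal X_{\rm init}$ and applies $H$ inputs. The iteration is *safe* if $x(t)\in\mathcal C_t$ for $t=1,\dots,H$.

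**Definition 1.** A *plan* is an element $p=(x_0,u_0,\dots,u_{H-1})$ of $\mathcal P=\mathcal X_{\rm init}\times\mathcal U^H$. Its noise-free trajectory is given by $x_0(p)=x_0$ and $x_{j+1}(p)=f(z_j(p))$, where $z_j(p)=(x_j(p),u_j)$. The plan is *safe* if executing it gives a safe iteration for every noise sequence. It has *margin* $\epsilon$ if $\mathcal B(x_j(p);\epsilon)\subseteq\mathcal C_j$ for $j=1,\dots,H$. □

Some prior knowledge is needed to make the first iteration safe.

**Assumption 2.** There are known $\bar p\in\mathcal P$ and $r\in(0,1)$ such that
$$\mathcal P_r=\{\bar p+t(p-\bar p):p\in\mathcal P,\ 0\le t\le r\}$$
is contained in $\mathcal P$ and consists of safe plans. □

**Remark 1.** If $\mathcal X_{\rm init}$ and $\mathcal U$ are convex, a single plan $\bar p$ with a known margin $\gamma>0$ suffices. By the Lipschitz bound, any execution of a plan in $\mathcal P_r$ stays within $(1+\kappa b)^H(r\operatorname{diam}\mathcal P+\sigma)$ of the noise-free trajectory of $\bar p$. Assumption 2 holds whenever this quantity is at most $\gamma$. The set $\mathcal X_{\rm init}$ may be a single point. □

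### B. Goal of this paper

We seek a learning procedure whose iterations are all safe, followed by a recursively feasible event-triggered MPC. Its OCP should admit every plan with margin $\epsilon$, for $\epsilon$ as small as possible. A controller that knows $f$ can use every plan with margin $(1+\kappa b)^H\sigma$. The growth of $\epsilon/\sigma$ therefore measures the price of learning safely.

## III. Event-triggered MPC strategy

We describe the model, the OCP, the event-triggered condition and the overall algorithm, in this order.

### A. Learning dynamics with Gaussian processes

Let $\mathcal D$ consist of $N$ observed transitions of (2). Let $\mu_i,s_i$ be given by (1) for the $i$-th component, and put
$$\mu=(\mu_i)_i,\quad s=\max_is_i,\quad\beta=\sqrt{b^2+N},\quad\delta(z)=\beta s(z)+\sigma,\quad L=2\kappa\beta .$$

**Lemma 1.** Under Assumption 1, the following hold.

(a) $\|f(z)+w-\mu(z)\|\le\delta(z)$ whenever $\|w\|\le\sigma$.

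(b) $\|\mu(z)-\mu(z')\|+|\delta(z)-\delta(z')|\le L\|z-z'\|$.

(c) For each $i$ and $z^*$, there is an $h$ with $\|h\|_{\mathsf k_i}\le1$, $h(z^*)=s_i(z^*)$ and $|h|\le s_i$ on $\mathbb R^d$.

(d) $s\le\sigma$ at every training input. □

The proof is in Appendix A. Part (a) is a slightly relaxed form of the bound in [1], [2].

### B. Optimal control problem

Given a state $x$ and inputs $u_j$, define the predictions and the tube radii by
$$\hat x_0=x,\quad\rho_0=0,\qquad\hat x_{j+1}=\mu(\hat x_j,u_j),\quad\rho_{j+1}=L\rho_j+\delta(\hat x_j,u_j).\tag{3}$$
For a plan $p$ we denote them by $\hat x_j(p)$ and $\rho_j(p)$. Let $h_s$ be a continuous stage cost. At an update time $t_k<H$, the OCP uses $x=x(t_k)$ and the horizon $H_k=H-t_k$:
$$\min_{u_0,\dots,u_{H_k-1}\in\mathcal U}\ \sum_{j=0}^{H_k-1}h_s(\hat x_j,u_j)\quad\text{s.t. (3) and }\ \mathcal B(\hat x_j;\rho_j)\subseteq\mathcal C_{t_k+j},\ \ 1\le j\le H_k.\tag{4}$$

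**Lemma 2.** Let Assumption 1 hold, and apply any inputs $u_0,u_1,\dots$ to (2) from $x(t)=x$. Then $x(t+m)\in\mathcal B(\hat x_m;\rho_m)$ for every $m$. If $(\hat x'_j,\rho'_j)$ is generated by (3) from $x(t+m)$ with the inputs $u_m,u_{m+1},\dots$, then $\mathcal B(\hat x'_j;\rho'_j)\subseteq\mathcal B(\hat x_{m+j};\rho_{m+j})$. □

The proof is in Appendix B.

### C. Event-triggered condition

Fix a threshold $\xi\ge0$ and set $t_0=0$. Let $\hat x^*_j$ be the optimal predictions computed at $t_k$. The optimal inputs are applied until
$$t_{k+1}=\min\{t>t_k:\ \|x(t)-\hat x^*_{t-t_k}\|>\xi\ \text{ or }\ t=H\}.\tag{5}$$
The model is held fixed during an iteration.

### D. Proposed event-triggered MPC algorithm

Experiments must be chosen from predictions, while data come from actual trajectories. To relate the two, call a sequence $\mathbf x=(x_0,\dots,x_H)$ *compatible* with a plan $p$ if it starts at the initial state of $p$ and satisfies
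$$\|x_{j+1}-\mu(x_j,u_j)\|\le\delta(x_j,u_j),\qquad 0\le j<H.$$
The predicted trajectory $\hat{\mathbf x}(p)$ is compatible with $p$. By Lemma 1(a), so are the noise-free trajectory $\mathbf x(p)$ and every actual execution. Define
$$\Delta(\mathbf x)=\max_{0\le j<H}\delta(x_j,u_j),\qquad Q=2\sum_{j=0}^{H-1}L^j .$$

**Lemma 3.** Under Assumption 1, any two sequences $\mathbf x,\mathbf x'$ compatible with the same plan satisfy $\max_j\|x_j-x'_j\|\le Q\Delta(\mathbf x)$ and $\Delta(\mathbf x')\le Q\Delta(\mathbf x)$. □

The proof is in Appendix B.

> **Algorithm 1.** Input: $\bar p$, $r$, a learning threshold $\tau\ge\sigma$, and $\xi\ge0$.
>
> 1. Set $\mathcal D=\varnothing$.
> 2. **[Update phase]** Compute the model from $\mathcal D$. Find $p\in\mathcal P_r$ with $\Delta(\hat{\mathbf x}(p))>Q(\beta\tau+\sigma)$. If there is none, go to step 4.
> 3. **[Execution phase]** Execute $p$. Add to $\mathcal D$ the first transition with $s(x(t),u(t))>\tau$. Return to step 2.
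> 4. **[Operation]** Keep the final model. From any initial state at which (4) is feasible, run the MPC (4), (5).

The transition required in step 3 exists. Otherwise the actual trajectory would have $\Delta\le\beta\tau+\sigma$, and Lemma 3 would contradict the choice of $p$. Thus $N$ equals the number of learning iterations.

Step 2 and (4) are nonconvex problems, and we assume that they are solved exactly. Our bounds count iterations and OCP solutions, not arithmetic operations.

## IV. Analysis

### A. Recursive feasibility

**Theorem 1.** Let Assumption 1 hold, and take any dataset and any $\xi\ge0$. If (4) is feasible at $t_0=0$, then it is feasible at every $t_k<H$, and the iteration is safe. In particular, $x(H)\in\mathcal X_f$. □

*Proof.* Suppose that (4) is feasible at $t_k$. By the first part of Lemma 2, $x(t)\in\mathcal C_t$ for $t_k<t\le t_{k+1}$. If $t_{k+1}<H$, the second part shows that the unused inputs are feasible at $t_{k+1}$. Induction on $k$ completes the proof. ∎

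### B. Convergence analysis

It remains to show that learning stops and that the OCP then has a large feasible set. The first lemma bounds the number of data.

**Lemma 4.** Let $\tau\ge\sigma$ and $z_1,\dots,z_N\in\mathcal Z$. Suppose that $s(z_n)>\tau$ for the model built from $z_1,\dots,z_{n-1}$, for each $n$. Then
$$N=O\Big(\frac{\Phi_1^d\,\ell}{\log(1+\tau^2/\sigma^2)}\Big).\qquad\square$$

The proof is in Appendix C. The second lemma carries small uncertainty from $\mathcal P_r$ to all of $\mathcal P$.

**Lemma 5.** Let Assumptions 1 and 2 hold, fix $\eta'>0$, and put $n=\lceil(2+\eta')\Phi_H\rceil$. For any dataset, let
$$S=\sup\{s(z_j(p)):p\in\mathcal P_r,\ 0\le j<H\}.$$
If $\sigma$ is below a threshold that does not depend on $f$ or on the dataset, then
$$s(z_j(p))\le e^{nG(r)}(S+2\sigma)\qquad\text{for all }p\in\mathcal P,\ 0\le j<H.\qquad\square$$

The proof is in Appendix D. We can now state the main result.

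**Theorem 2.** Let Assumptions 1 and 2 hold, fix $\eta>0$, and set
$$\tau=\sigma e^{\eta\Phi_H/2},\qquad\epsilon=\sigma e^{(2G(r)+\eta)\Phi_H}.\tag{6}$$
There are $C,\sigma_0>0$, independent of $f$, such that Algorithm 1 has the following properties for every $\sigma\le\sigma_0$ and every noise sequence.

(i) All learning iterations are safe, and there are at most $C\Phi_1^d\log^{(H)}\ell$ of them.

(ii) The final model satisfies
$$\|\hat x_j(p)-x_j(p)\|+\rho_j(p)\le\epsilon\qquad\text{for all }p\in\mathcal P,\ 0\le j\le H.\tag{7}$$
In particular, every plan with margin $\epsilon$ is feasible for (4) at time $0$.

(iii) From the initial state of any plan with margin $\epsilon$, the MPC is recursively feasible, respects the constraints, and gives $x(H)\in\mathcal X_f$. If $\xi\ge\epsilon$, it solves the OCP only once.

(iv) If $\xi\ge\epsilon$ and $h_s$ is $L_s$-Lipschitz in $x$, the cost incurred in (iii) exceeds by at most $2HL_s\epsilon$ the noise-free cost of any plan with margin $\epsilon$ and the same initial state. □

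*Proof.* (i) Only plans in $\mathcal P_r$ are executed, so all learning iterations are safe. The stored points satisfy the hypothesis of Lemma 4, and $\log(1+\tau^2/\sigma^2)\ge\eta\Phi_H$. Since $\ell/\Phi_H=\log^{(H)}\ell$, the bound follows.

(ii) When learning stops, $\Delta(\hat{\mathbf x}(p))\le Q(\beta\tau+\sigma)$ for all $p\in\mathcal P_r$. Lemma 3 then gives $\Delta(\mathbf x(p))\le Q^2(\beta\tau+\sigma)$ for these plans. Since $s\le\delta/\beta$, $\beta\ge b$ and $\tau\ge\sigma$, we obtain
$$S\le Q^2(1+1/b)\tau .$$
Apply Lemma 5 with $\eta'=\eta/(4G(r))$. For every $p\in\mathcal P$,
$$\Delta(\mathbf x(p))\le\Delta^*:=\beta e^{nG(r)}(S+2\sigma)+\sigma .$$
A second use of Lemma 3 gives $\|\hat x_j(p)-x_j(p)\|\le Q\Delta^*$ and $\Delta(\hat{\mathbf x}(p))\le Q\Delta^*$. By (3), the latter implies $\rho_j(p)\le Q^2\Delta^*/2$. As $Q\ge2$, the left side of (7) is at most $Q^2\Delta^*$.

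By (i), $\beta$ and $Q$ are bounded by fixed powers of $\ell$, and such powers are $e^{o(\Phi_H)}$. Hence, for small $\sigma$,
$$Q^2\Delta^*\le\tau\exp\big((2G(r)+\eta/4+o(1))\Phi_H\big)\le\epsilon .$$
This proves (7). If $p$ has margin $\epsilon$, then $\mathcal B(\hat x_j(p);\rho_j(p))\subseteq\mathcal B(x_j(p);\epsilon)\subseteq\mathcal C_j$, so $p$ is feasible.

(iii) The first statement follows from (ii) and Theorem 1. Let $p^*$ be the optimal plan at time $0$. While it is applied, Lemma 2 and (7) give $\|x(j)-\hat x_j(p^*)\|\le\epsilon$. If $\xi\ge\epsilon$, then (5) gives $t_1=H$.

(iv) Let $p$ be a plan with margin $\epsilon$ and the same initial state. The incurred cost exceeds the predicted cost of $p^*$ by at most $HL_s\epsilon$. Since $p$ is feasible, the predicted cost of $p^*$ is at most that of $p$. By (7), the predicted cost of $p$ exceeds its noise-free cost by at most $HL_s\epsilon$. ∎

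Since (7) holds for all plans, the learned model can also be used with the untightened terminal constraint and the dual-mode strategy of [1].

**Corollary 1.** In the setting of Theorem 2, let $\mathcal X=\mathbb R^{n_x}$. Suppose that a known controller drives every state of a set $\mathcal X_S$ into $\mathcal X_f$ in one step, for all admissible noise. Suppose also that $\mathcal B(x;\epsilon)\subseteq\mathcal X_S$ for all $x\in\mathcal X_f$. Execute any plan with $\hat x_H(p)\in\mathcal X_f$, and then switch to this controller. Then $x(t)\in\mathcal X_f$ for all $t\ge H+1$. □

*Proof.* Lemma 2 and (7) give $\|x(H)-\hat x_H(p)\|\le\epsilon$, so $x(H)\in\mathcal X_S$. The claim follows because $\mathcal X_f\subseteq\mathcal X_S$. ∎

The initial states in Corollary 1 form exactly the feasible set $\bar{\mathcal X}$ of [1, Theorem 2], evaluated for the learned model. The restriction on $b$ and the global smallness conditions of that theorem are no longer needed.

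**Remark 2.** Theorem 2 is asymptotic, and $\sigma_0$ is extremely small when $H$ is large. At a fixed noise level, we do not claim that the feasible set of (4) contains that of [1]. □

If the first step can be varied over an open set, classical one-step extrapolation avoids the iterated logarithm.

**Proposition 1.** Let Assumptions 1 and 2 hold, and let $\mathcal X_{\rm init}$ and $\mathcal U$ have nonempty interiors. For small $\sigma$, there are $O(\Phi_1^d)$ plans in $\mathcal P_r$, chosen in advance, whose first transitions give $\delta\le\sigma e^{O(\Phi_1)}$ on $\mathcal Z$. For this model, Theorem 2(ii)–(iv) and Corollary 1 hold with $\epsilon=\sigma e^{C\Phi_1}$ for some constant $C$. □

The proof is in Appendix E.

## V. Lower bounds via indistinguishable systems

In this section, an *algorithm* is any deterministic rule that selects initial states and inputs from the problem data and all earlier observations. It may use feedback and need not use a GP. It is *safe* if all its iterations are safe, for every $f$ satisfying Assumptions 1 and 2 and every noise sequence.

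### A. Optimality of the margin

**Theorem 3.** Let $H\ge1$, $r\in(0,1)$ and $0<c<2G(r)$. There are problem data with $n_x=2H+1$, $n_u=1$ and convex $\mathcal X_{\rm init},\mathcal U$, and a plan $p^\star$, all independent of $\sigma$, with the following property. For every sufficiently small $\sigma$, there is an $f$ satisfying Assumptions 1 and 2 such that:

(i) $p^\star$ has margin $\sigma e^{c\Phi_H}$;

(ii) for every safe algorithm, there is a noise sequence under which no iteration ever starts from the initial state of $p^\star$. □

Thus $2G(r)$ in (6) cannot be reduced, however many iterations are allowed. The construction passes the initial state through $H$ polynomials whose degrees grow roughly exponentially from one stage to the next.

*Proof.* **Step 1: problem data.** Choose $r'\in(r,1)$ and $c'\in(0,2)$ with $c'G(r')>c$. Choose $\theta\in(0,1/2]$ and $\omega$ such that
$$r\theta<\omega<a_0e^{-2H\theta^2},\qquad a_0:=r'\theta .$$
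Take $\alpha_i=b=1$ and $\Lambda_i=I$. Write the state as $(v_0,\dots,v_H,y_1,\dots,y_H)$, and use $y_0$ as a second name for $v_0$. Set
$$\mathcal X_{\rm init}=\{(a,0,\dots,0):0\le a\le\theta\},\qquad\mathcal U=[0,\theta],\qquad\mathcal X=\mathcal X_f=\{v_H\le\omega\}\cup\{y_H\ge0\}.$$
Let $\bar p=0$, and let $p^\star$ have $a=\theta$ and zero inputs.

**Step 2: two systems.** Define the degrees
$$m_j=\lceil\log^{(H-j)}\ell\rceil\quad(1\le j<H),\qquad m_H=\Big\lfloor\frac{c'\Phi_H}{m_1\cdots m_{H-1}}\Big\rfloor,\qquad n=m_1\cdots m_H .$$
All $m_j$ tend to infinity, and $n=(c'+o(1))\Phi_H$. For small $\sigma$ we have $m_H\le\ell$, and therefore
$$\log m_1\le\log^{(H)}\ell+1,\qquad\log m_j\le m_{j-1}+1\quad(j\ge2).\tag{8}$$
Put $A_1=(6/a_0)^{m_1}\sqrt{m_1!}$ and $A_j=\sqrt{m_j!}$ for $j\ge2$. Define
$$q_1(y)=\frac{T_{m_1}(2y/a_0-1)}{A_1},\qquad q_j(y)=\frac{y^{m_j}}{A_j}\quad(j\ge2).$$
The roots of $q_1$ are positive, so its coefficients alternate in sign. Thus
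$$A_1|q_1|_1=T_{m_1}(1+2/a_0)\le(2+4/a_0)^{m_1}\le(6/a_0)^{m_1}.$$
It follows that $|q_j|_1\le1/\sqrt{m_j!}$ for every $j$.

Let $B_1=1/A_1$ and $B_j=B_{j-1}^{m_j}/A_j$. By (8) and $\log m!\le m\log m$,
$$\log\frac1{B_H}=n\sum_{j=1}^H\frac{\log A_j}{m_1\cdots m_j}\le n\Big(\tfrac12\log^{(H)}\ell+O(1)\Big)=\big(\tfrac{c'}2+o(1)\big)\ell .$$
Hence $B_H\ge\sigma$ for small $\sigma$.

With $E=e^{-\|z\|_2^2/2}$, define $f^+$ and $f^-$ by the updates
$$v_0\leftarrow0,\qquad v_j\leftarrow v_{j-1}E\quad(1\le j\le H),$$
$$y_j\leftarrow q_j(y_{j-1})E\quad(1\le j<H),\qquad y_H\leftarrow\pm\frac\sigma{B_H}\,q_H(y_{H-1})E .$$
Both satisfy Assumption 1 by (P4). Any execution of a plan in $\mathcal P_r$ has $|v_H(t)|\le r\theta+H\sigma\le\omega$, so both satisfy Assumption 2.

**Step 3: noise-free trajectories.** Take any $a\in[0,\theta]$ and any inputs. Then $v_j(t)=0$ for $t\ne j$, and $0\le v_j(j)\le a$. For $j\ge1$, we have $y_j(t)=0$ when $t<j$, and $|y_j(t)|\le1/\sqrt{m_j!}=o(1)$ at all times. Thus $\|z(t)\|_2^2\le4\theta^2$, and
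$$E\ge e^{-2\theta^2}\ge e^{-1}.$$
The trajectories of $f^+$ and $f^-$ coincide up to time $H-1$. At time $H$ they differ only in the sign of $y_H$. There are two cases.

- If $a\le a_0$, then $|T_{m_1}(2a/a_0-1)|\le1$. By induction, $|y_j(j)|\le B_j$ for $1\le j<H$, and $|y_H(H)|\le\sigma$.
- If $a>a_0$, then $v_H(H)\ge ae^{-2H\theta^2}>\omega$ and $q_1(a)>0$. Under $f^-$ this gives $y_H(H)<0$, so the iteration is unsafe whatever the inputs are.

**Step 4: the margin.** Consider $p^\star$ under $f^+$. Put $g_j=\log(y_j(j)/B_j)$ for $1\le j<H$, and $g_H=\log(y_H(H)/\sigma)$. Since $T_{m_1}(2/r'-1)\ge\frac12e^{m_1G(r')}$ and $E\ge e^{-1}$,
$$g_1\ge m_1G(r')-2,\qquad g_j\ge m_jg_{j-1}-1\quad(j\ge2).$$
As $m_j\ge2$, the second inequality gives $g_j-1\ge m_j(g_{j-1}-1)$. Therefore, for small $\sigma$,
$$g_H\ge n\big(G(r')-3/m_1\big)\ge c\Phi_H .$$
So $y_H(H)\ge\sigma e^{c\Phi_H}$. At earlier times $v_H=0$, and $\sigma e^{c\Phi_H}\le\omega$. This proves (i) for $f=f^+$.

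**Step 5: the noise.** In an iteration with $a\le a_0$, let the noise cancel $y_H(H)$ at the last step and be zero otherwise. This is admissible by Step 3. In an iteration with $a>a_0$, let the noise be zero.

As long as the algorithm chooses $a\le a_0$, its observations under $f^+$ and $f^-$ are identical. If it ever chose $a>a_0$ under $f^+$, it would make the first such choice under $f^-$ as well, and that iteration would be unsafe. A safe algorithm therefore never chooses $a=\theta$. This proves (ii). ∎

The violation occurs at time $H$, so the same proof applies with $\mathcal X=\mathbb R^{n_x}$ and only a terminal constraint.

### B. Number of iterations

By Lemma 2, every plan that is feasible for (4) is safe. For small $\sigma$, Algorithm 1 therefore returns a set of safe plans that contains all plans with margin $\epsilon$, where $\epsilon\le\sqrt\sigma$. Even the margin $\sqrt\sigma$ requires almost as many iterations.

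**Theorem 4.** Let $n_x\ge3$, $n_u\ge1$ and $H\ge1$. There are problem data, independent of $\sigma$, and a constant $c>0$ with the following property for small $\sigma$. Suppose that, for every $f$ satisfying Assumptions 1 and 2 and every noise sequence, an algorithm stops and returns a set of safe plans that contains all plans with margin $\sqrt\sigma$. Then it uses at least $c\Phi_1^d$ iterations in the worst case. □

The proof is in Appendix F. The sets $\mathcal X_{\rm init}$ and $\mathcal U$ in that proof are cubes, so the iteration count in Proposition 1 is worst-case optimal up to a constant factor.

## VI. Conclusion

For dynamics in an SE kernel space, a fixed horizon and small bounded noise, a known safe family of plans is enough to learn a model that is accurate along every plan. The resulting event-triggered MPC is recursively feasible and reaches the terminal set in $H$ steps. In the worst case over problem instances, the smallest margin that a safe deterministic algorithm can guarantee satisfies
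$$\log\frac\epsilon\sigma=\big(2G(r)+o(1)\big)\frac{\ell}{\log^{(H)}\ell},$$
in the sense of Theorems 2 and 3. The lower bound uses $2H+1$ states. We do not know whether the $H$-fold logarithm is necessary when the state dimension is fixed and the horizon is long.

## Appendix

### A. Proof of Lemma 1

Fix $i$, and work in the direct sum of the RKHS of $\mathsf k_i$ and $\mathbb R^N$. Let $\mathbf e_n$ be the unit vectors of $\mathbb R^N$, and let $w_{n,i}$ be the noise in the $n$-th output. Define
$$\phi(z)=(\mathsf k_i(\cdot,z),0),\qquad\phi_n=(\mathsf k_i(\cdot,z_n),\sigma\mathbf e_n),\qquad F=\big(f_i,(w_{n,i}/\sigma)_{n=1}^N\big).$$
In this proof, norms of such vectors are Hilbert norms. We have $\|F\|\le\beta$, the $n$-th output is $\langle F,\phi_n\rangle$, and the Gram matrix of the $\phi_n$ is $K+\sigma^2I$. If $\Pi$ is the orthogonal projection onto their span, then (1) reads
$$\mu_i(z)=\langle F,\Pi\phi(z)\rangle,\qquad s_i(z)=\|(I-\Pi)\phi(z)\| .$$

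Since $f_i(z)=\langle F,\phi(z)\rangle$, the Cauchy–Schwarz inequality gives (a). By (P1), $\mu_i$ is $\kappa\beta$-Lipschitz and $s_i$ is $\kappa$-Lipschitz, which gives (b).

For (c), take $h=0$ if $s_i(z^*)=0$. Otherwise let $h$ be the first component of the unit vector $\psi=(I-\Pi)\phi(z^*)/s_i(z^*)$. Then
$$h(z)=\langle\psi,\phi(z)\rangle=\langle\psi,(I-\Pi)\phi(z)\rangle,$$
which has the stated properties. Finally, (d) follows from $\|\phi(z_n)-\phi_n\|=\sigma$. ∎

### B. Proofs of Lemmas 2 and 3

By Lemma 1(b), the inequality $\|x'-x\|+\rho'\le\rho$ implies
$$\|\mu(x',u)-\mu(x,u)\|+L\rho'+\delta(x',u)\le L\rho+\delta(x,u).\tag{9}$$
Apply (9) with $x'$ the actual state and $\rho'=0$. Together with Lemma 1(a), induction gives $\|x(t+m)-\hat x_m\|\le\rho_m$. Starting from this inequality, a second induction with (9) gives $\|\hat x'_j-\hat x_{m+j}\|+\rho'_j\le\rho_{m+j}$. This proves Lemma 2.

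For Lemma 3, put $a_j=\|x_j-x'_j\|$ and $\Delta=\Delta(\mathbf x)$. Then $a_0=0$, and
$$a_{j+1}\le\|\mu(x_j,u_j)-\mu(x'_j,u_j)\|+\delta(x_j,u_j)+\delta(x'_j,u_j)\le La_j+2\Delta .$$
Hence $a_j\le2\Delta\sum_{i=0}^{j-1}L^i\le Q\Delta$ for $j\le H$. For $j<H$, we also get $\delta(x'_j,u_j)\le\Delta+La_j\le Q\Delta$. ∎

### C. Proof of Lemma 4

Assign each point to a component $i$ for which $s_i>\tau$. Fix $i$, and suppose that $M\ge1$ points are assigned to it, with kernel matrix $K$. Put $\lambda=\log(1+\tau^2/\sigma^2)>1/2$. Removing data cannot decrease the posterior variance, so successive Schur complements give
$$\log\det(I+\sigma^{-2}K)\ge M\lambda .$$

Split the basis expansion of the kernel at the degree $m$ of (P3). This gives $K=K_1+K_2$ with both terms positive semidefinite. The matrix $K_1$ has rank at most $D=\binom{m+d}{d}=O(\Phi_1^d)$ and eigenvalues at most $M\alpha_i^2$. Also, $\operatorname{tr}K_2\le M\sigma^2/4$.

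For positive semidefinite $A$ and $B$, we have $\log\det(I+A+B)\le\log\det(I+A)+\operatorname{tr}B$. Therefore
$$M\lambda\le D\log(1+M\alpha_i^2/\sigma^2)+M/4 .$$
Since $M/4\le M\lambda/2$, it follows that $M\lambda=O(D(\ell+\log M))$. Using $\log M\le\sqrt M$, we first obtain $M=O(D\ell+D^2)$, and so $\log M=O(\log\ell)$. Substituting this back gives $M\lambda=O(D\ell)$. Summing over $i$ proves the lemma. ∎

### D. Proof of Lemma 5

Fix $p\in\mathcal P$, $j<H$ and a component $i$. Take $h$ from Lemma 1(c) with $z^*=z_j(p)$. For $t\in\mathbb C$, put
$$p(t)=\bar p+t(p-\bar p),\qquad\varphi(t)=h(z_j(p(t))),$$
where $f$ and $h$ are extended by (P2). The function $\varphi$ is entire and real on $\mathbb R$. Moreover,
$$|\varphi|\le S\ \text{ on }[0,r],\qquad\varphi(1)=s_i(z_j(p)).\tag{10}$$

*Growth of $\varphi$.* For $C,y\ge1$ we have $Ce^y\le e^{Cy}$. By induction on $k$,
$$C\exp^{(k)}(y)\le\exp^{(k)}(Cy).\tag{11}$$
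Choose $D_0\ge1$ such that $\|p(t)\|^2\le D_0R^2$ whenever $R\ge1$ and $|t|\le R$. By (P2), there is a $C_0\ge1$ such that
$$|g(\zeta)|^2\le C_0\exp(C_0\|\zeta\|^2)\qquad\text{for }g\in\{f_1,\dots,f_{n_x},h\}.$$
Both constants depend only on the problem data. Put $D_{k+1}=C_0^2D_k$.

We claim that $\|z_k(p(t))\|^2\le\exp^{(k)}(D_kR^2)$ for $|t|\le R$ and $k<H$. This holds for $k=0$. If it holds for $k$, two uses of (11) give
$$|g(z_k(p(t)))|^2\le C_0\exp\big(C_0\exp^{(k)}(D_kR^2)\big)\le\exp^{(k+1)}(D_{k+1}R^2).$$
The inputs obey the same bound, so the claim follows. Taking $g=h$ and $k=j$ yields
$$\max_{|t|\le R}|\varphi(t)|\le\exp^{(H)}(D_HR^2).\tag{12}$$

*Approximation.* Choose $R^2=\log^{(H-1)}(n)/D_H$. For small $\sigma$ we have $R\ge2$, and the right side of (12) equals $e^n$. Let $q$ be the Taylor polynomial of $\varphi$ at $0$ of degree $n$. By Cauchy's estimates,
$$\max_{|t|\le1}|\varphi-q|\le e^n\sum_{k>n}R^{-k}\le e^nR^{-n}=\exp\Big(-\frac n2\big(\log^{(H)}n-\log D_H-2\big)\Big).$$
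Since $\log^{(H)}n=(1+o(1))\log^{(H)}\ell$, the last expression is $\exp(-(1+\eta'/2+o(1))\ell)$. It is at most $\sigma$ for small $\sigma$.

*Extrapolation.* By (10), $|q|\le S+\sigma$ on $[0,r]$. Then (P5) gives
$$s_i(z_j(p))=\varphi(1)\le e^{nG(r)}(S+\sigma)+\sigma\le e^{nG(r)}(S+2\sigma).$$
Taking the maximum over $i$ proves the lemma. ∎

### E. Proof of Proposition 1

The first state-input pairs of the plans in $\mathcal P_r$ contain a fixed cube. Take $m$ from (P3) and the grid of (P6) in this cube. For each grid point, execute a plan in $\mathcal P_r$ that begins there, and store its first transition. Then $N=(m+1)^d=O(\Phi_1^d)$.

Fix $z^*\in\mathcal Z$ and $i$, and take $h$ from Lemma 1(c). By Lemma 1(d), $|h|\le\sigma$ on the grid. By (P3), there is a polynomial $q$ of degree at most $m$ with $|h-qE|\le\sigma/2$ on $\mathcal Z$, where $E$ is the Gaussian factor of $\mathsf k_i$. Since $E$ is bounded below on $\mathcal Z$, we have $|q|=O(\sigma)$ on the grid. By (P6), $|q|\le\sigma e^{O(m)}$ on $\mathcal Z$. Hence $s_i(z^*)=h(z^*)\le\sigma e^{O(\Phi_1)}$.

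As $\beta$ and $Q$ are bounded by powers of $\ell$, both $\Delta^*=\max_{\mathcal Z}\delta$ and $Q^2\Delta^*$ are at most $\sigma e^{O(\Phi_1)}$. The proof of Theorem 2, from the inequality $\Delta(\mathbf x(p))\le\Delta^*$ onward, applies with this value of $\Delta^*$ and with $\epsilon=\sigma e^{C\Phi_1}$. ∎

### F. Proof of Theorem 4

Take $\alpha_i=b=1$, $\Lambda_i=I$, $\mathcal X_{\rm init}=[0,1]^{n_x}$ and $\mathcal U=[0,1]^{n_u}$. Name the first three state coordinates $v_0,v_1,y$. Put
$$\omega=e^{-d/2}/3,\qquad\bar p=0,\qquad r=\omega/2,\qquad\mathcal X=\mathcal X_f=\{v_1\le\omega\}\cup\{y\ge0\}.$$
For $\|g\|_{\mathsf k}\le1$, consider the dynamics $v_1\leftarrow v_0E(z)$ and $y\leftarrow g(z)$, with all other components of $f$ equal to zero. Plans in $\mathcal P_r$ give $|v_1(t)|\le r+2\sigma\le\omega$, so Assumptions 1 and 2 hold.

Let $g_0=\sqrt\sigma\,e^{d/2}E$. Under $g_0$, every plan has margin $\sqrt\sigma$, because its noise-free trajectory has $y(1)\ge\sqrt\sigma$ and $v_1(t)=0$ for $t\ge2$. Run the algorithm on this system with zero noise. It must return $\mathcal P$, after $N$ iterations, say.

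Let $m=\lfloor\Phi_1/2\rfloor$, and suppose that $NH<\binom{m+d}{d}$. Then some nonzero polynomial $q$ of degree at most $m$ vanishes at all visited state-input pairs. Normalize it so that $\max_{[1/2,1]^d}|q|=q(z^*)=1$ for some $z^*\in[1/2,1]^d$. Put $g_1=(1-2q)g_0$. By (P4) and (P6),
$$\|g_1\|_{\mathsf k}\le\sqrt\sigma\,e^{d/2}\big(1+2C^m\sqrt{m!}\big)\le\sigma^{1/4-o(1)}\le1 .$$

With zero noise, the observations under $g_1$ and $g_0$ are identical, so the algorithm again returns $\mathcal P$. But under $g_1$, a plan beginning at $z^*$ has $v_1(1)\ge e^{-d/2}/2>\omega$ and $y(1)<0$, so it is unsafe. This contradiction gives
$$N\ge\frac1H\binom{m+d}{d}\ge\frac{m^d}{H\,d!},$$
which proves the theorem. ∎
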